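\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\cred}{\operatorname{cr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bits}{\{0,1\}}

\title{\textbf{On the Exact Noise Tolerance of Solomonoff Induction\\ with Arbitrary Inputs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solomonoff induction becomes an online classifier when it models inputs and
labels jointly and conditions on the current input. Lattimore, Hutter and
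Gavane proved that its normalized form learns every computable deterministic
labeling rule, however the inputs are chosen. They asked whether this extends
to stochastic labels.

We determine how far it extends. Let the labels follow a computable rule,
corrupted by a computable noise process. For every universal prior, the
predictor is consistent under all input policies if and only if the law of
the noise is purely atomic. For independent label flips with probabilities
$\theta_t\leq1/2$ we also find the rate. Up to an additive constant, the
worst-case expected squared prediction error over $n$ rounds is
\[
    \Theta(\theta_1+\cdots+\theta_n).
\]
One fixed input sequence attains the lower bound at every horizon. Thus flips
of probability $1/(2t)$ already destroy consistency, and constant noise causes
linear regret.

The upper bound comes from an inequality for individual sequences. If a
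computable rule makes $E$ errors, Solomonoff's classifier makes at most
$2E+o(E)$, and the factor two is optimal. The lower bounds exploit the
difference between the input marginal of a joint model and its forward
conditional.
\end{abstract}

% ============================================================
\section{Introduction}
% ============================================================

A sequence model can be used for supervised learning or control without a
separate conditional model. It reads a record $A_1Y_1A_2Y_2\cdots$ of inputs
and outcomes, receives the next input, and predicts the next symbol.
Solomonoff induction is the idealized form of this procedure. Its classical
guarantee requires the whole record, inputs included, to have a computable
distribution \cite{solomonoff1978}.

That requirement is often unreasonable. Labels may obey a simple law although
the examples do not, and an agent's actions may be more complex than its
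environment. Lattimore, Hutter and Gavane \cite{lhg2011} removed the
requirement for deterministic labels. Their first open question asks for an
extension to labels drawn from a computable distribution. Wyeth and Hutter
\cite{wyeth2025} restate it as an open problem for agents that model their own
actions. We study its quantitative form:
\begin{quote}
How much label noise can Solomonoff induction tolerate when nothing is assumed
about the inputs?
\end{quote}

Two ways of predicting must be distinguished:
\[
\begin{array}{lll}
\text{chronological:} & (H,A)\rightarrow Y, & \text{inputs are supplied from outside},\\[0.25em]
\text{joint:} & H\rightarrow(A,Y), & \text{inputs are also evidence}.
\end{array}
\]
Here $H$ is the history. The universal chronological predictor has bounded
expected total squared error in every computable environment, under every
policy \cite{hutter2005}. The question concerns the joint predictor.

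Our framing of the question follows Yu's analysis of world-action models \cite{yu2026}. A
joint law of actions and outcomes can be \emph{flattened} by summing out the
outcomes, or turned into a forward model by a Bayes ratio. A component that
chooses an outcome first and an action afterwards looks like an ordinary
policy once flattened. Our construction for the universal prior has a similar feature. We
select inputs whose flattened mass is small, and place outcome-first mass
beneath them. That mass distorts the Bayes ratio. If the selection later has to
change, ordinary policy mass can absorb it, so the distortion can be repeated
indefinitely within a finite budget.

\paragraph{Main results.}
The following statements hold for every universal lower semicomputable
semimeasure.

\begin{enumerate}[leftmargin=2em]
\item \textbf{A bound for every individual sequence.}
If a computable rule $f$ errs $E$ times, both the number of mistakes and the
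square loss of the joint predictor are at most
\[
    2E+O\bigl(\sqrt{Ek}+k\bigr),
    \qquad k=1+K(f)+\ln\ln(E+3).
\]
No deterministic classifier achieves a smaller factor for mistakes.

\item \textbf{The regret is proportional to the total noise.}
For every computable schedule of independent flip probabilities
$\theta_t\leq1/2$, the worst-case regret has order $\sum_{t\leq n}\theta_t$, up
to an additive constant. The schedule need not be monotone or regular.

\item \textbf{A characterization of consistency.}
For an arbitrary computable noise process, consistency under all input policies
holds exactly when its law is purely atomic. For independent flips this means
$\sum_t\theta_t<\infty$.
\end{enumerate}

In particular, the extension asked for in \cite{lhg2011} is false in general.
The results identify the noise processes for which it is true, and they
quantify the failure for independent noise.

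\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:framework} fixes the setting. Section~\ref{sec:upper} gives
the upper bounds. Section~\ref{sec:lower} gives the matching lower bound and
the characterization. Section~\ref{sec:conclusion} concludes and lists
limitations. All proofs are in the appendix.

% ============================================================
\section{Related Work}
\label{sec:related}
% ============================================================

Three lines of work bear on the question. They concern partially structured
sequences, joint models used for control, and the irregularities of
semicomputable predictors.

\subsection{Prediction of selected bits}

Hutter asked whether Solomonoff induction learns a computable pattern inside an
otherwise incomputable sequence \cite[Problem~4g]{hutter2009}. For
deterministic patterns, the normalized predictor does and the unnormalized one
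need not \cite{lhg2011}. The positive result rests on a theorem of Lempp,
Miller, Ng and Turetsky, quoted in \cite{lhg2011}: the ratio of discrete to
continuous a priori probability tends to zero along every sequence. Andreev and
Kumok showed that these ratios need not be summable \cite{andreev2016}.
Bauwens and Kuznetsov recently returned to selected bits and online
classification \cite{bauwens2026}. We claim no novelty for rules that make no
errors.

Kusum obtains a positive answer for stochastic patterns when the predictor has
a reflective oracle, and notes that this does not resolve the ordinary case
\cite{kusum2026}. Our results show that the two predictors behave differently.
Our mistake bound has the form of the weighted majority bound
\cite{littlestone1994}, and its proof borrows the multiplicative reweighting
used there. The additional difficulty is to keep the reweighted prior lower
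semicomputable.

\subsection{Joint models used as forward models}

A sequence model can mislead itself by treating its own actions as evidence
\cite{ortega2021}. Yu \cite{yu2026} shows that an \emph{exact} joint yields the
interventional forward model under consistency, exchangeability and positivity.
In our setting the data contain no hidden confounder, and predictions are
evaluated only at the executed input. What fails is exactness: the input policy
lies outside the model class. Wyeth and Hutter \cite{wyeth2025} study this
situation for universal agents in deterministic environments, and expect their
positive result not to extend to stochastic ones.

\subsection{Non-convergence of semicomputable predictors}

Hutter and Muchnik \cite{hutter2007}, and then Lattimore and Hutter
\cite{lattimore2015}, construct individual Martin-L\"of random sequences on
which universal prediction fails. Such sequences form a null set, whereas here
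the labels are sampled and cannot be chosen. We borrow their idea of following
the first branch on which the prior stays small. Our recursive allocation of
mass is also related to the game used by Bauwens for online complexity
\cite{bauwens2014}.

% ============================================================
\section{Framework and Scope}
\label{sec:framework}
% ============================================================

This section defines the predictor, the data, and the two uses of a joint
model. Strings are binary. Two strings are \emph{incomparable} if neither is a
prefix of the other. Prefix complexity is denoted by $K$, and $K(f)$ is the
least complexity of a program for $f$. See \cite{livitanyi} for background.

\subsection{The universal joint predictor}

A semimeasure is a nonnegative function $\nu$ on strings with
$\nu(\varnothing)\leq1$ and $\nu(x)\geq\nu(x0)+\nu(x1)$. We abbreviate lower
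semicomputable to l.s.c. Fix any \emph{universal} l.s.c.\ semimeasure $M$. This
means that for every l.s.c.\ semimeasure $\nu$ there is $c>0$ with
$M\geq c\nu$. Solomonoff's normalized predictor is
\[
    \Mh(b\mid x)=\frac{M(xb)}{M(x0)+M(x1)}.
\]
It satisfies
\begin{equation}
    M(xb)\leq M(x)\,\Mh(b\mid x).
    \label{eq:ratio}
\end{equation}
We fix uniformly computable rational semimeasures $0=M_0\leq M_1\leq\cdots$
that converge pointwise to $M$.

\subsection{Inputs, labels, and noise}

At round $t$ the history is $H_t=A_1Y_1\cdots A_{t-1}Y_{t-1}$. An arbitrary
policy $\pi$, possibly randomized and incomputable, chooses $A_t\in\bits$ given
$H_t$. The label is
\begin{equation}
    Y_t=f(H_tA_t)\oplus Z_t.
    \label{eq:model}
\end{equation}
Here $f$ is a total computable rule. The noise $Z=Z_1Z_2\cdots$ has a
computable law $\mu$ and is independent of the policy's randomization. For
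$f\equiv0$, this is an arbitrary computable process interleaved with irrelevant
bits.

\begin{definition}[Regret and consistency]
Let $D_t=\Mh(1\mid H_tA_t)-P(Y_t=1\mid H_t,A_t)$. The regret under $\pi$ is
\[
    \Reg_n(\pi)=\E\sum_{t=1}^nD_t^2.
\]
The predictor is \emph{consistent under $\pi$} if $D_t\to0$ almost surely.
\end{definition}

The regret equals the expected excess square loss over the predictor that knows
$f$ and $\mu$. The law $\mu$ is \emph{purely atomic} if $\mu(\{Z\})>0$ almost
surely.

Replacing each $Y_t$ by $Z_t$ is a computable automorphism of the binary tree.
It maps $M$ to another universal semimeasure and preserves $|D_t|$. In all
lower bounds we may therefore assume $f\equiv0$, so that $Y_t=Z_t$.

\subsection{Flattened mass}

An \emph{input rule} $u$ of length $T$ assigns inputs $a_1,\ldots,a_T$ to each
$z\in\bits^T$, with $a_t$ depending only on $z_{<t}$. Its histories are the
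strings $h_u(z)=a_1z_1\cdots a_Tz_T$. Its \emph{flattened mass} is
\[
    m(u)=\sum_{z\in\bits^T}M(h_u(z)),
\]
and $m_s$ is defined from $M_s$ in the same way. For a fixed input string, this
is the action marginal used in \cite{yu2026}. For every noise law,
\begin{equation}
    \E_{Z\sim\mu}\left[\frac{M(h_u(Z_{1:T}))}{\mu(Z_{1:T})}\right]\leq m(u).
    \label{eq:flatten}
\end{equation}
A bound on flattened mass thus controls the denominator of the forward
conditional on typical labels.

% ============================================================
\section{Error Is at Most Proportional to Noise}
\label{sec:upper}
% ============================================================

We first bound the loss on an individual sequence. We then average the bound
over the noise.

\subsection{An inequality for individual sequences}

A \emph{selection rule} is a partial computable map $f$ from strings to
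$\{0,1,\bot\}$, where $\bot$ means abstention. Let $x$ be a string on whose
proper prefixes $f$ halts. Position $i$ is \emph{selected} if
$f(x_{<i})\neq\bot$. At such a position, put
\[
    e_i=1-\Mh\bigl(f(x_{<i})\mid x_{<i}\bigr).
\]
Let $I$ be the set of selected positions with $x_i=f(x_{<i})$. Let $E$ be the
number of other selected positions.

\begin{theorem}[Reweighting inequality]
\label{thm:pathwise}
There is a constant $C$, depending only on $M$, with the following property.
Let $j\geq1$ be an integer, let $\lambda=2^{-j}$, and let $\psi$ be either of
the functions
\[
    \psi(e)=e^2,
    \qquad
    \psi(e)=(1-\lambda)\,\one\Bigl\{e>\frac{1-\lambda}{2-\lambda}\Bigr\}.
\]
Then for all $f$ and $x$ as above,
\[
    \sum_{i\in I}\ln\bigl(1+\lambda\psi(e_i)\bigr)
    \leq
    E\ln\frac1{1-\lambda}+K(f)\ln2+2\ln(j+1)+C.
\]
\end{theorem}

The proof is in Appendix~\ref{app:pathwise}. It treats the stage at which mass
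enters $M$ as a latent variable, reweights each stage, and sums the stages out.

\subsection{Mistakes and regret}

Solomonoff's classifier predicts the more probable bit under $\Mh$, with ties
broken arbitrarily.

\begin{corollary}[Optimal mistake factor]
\label{cor:mistakes}
Let $k=1+K(f)+\ln\ln(E+3)$. On the selected positions, the number of
classification mistakes and the square loss $\sum_i(\Mh(1\mid x_{<i})-x_i)^2$
are both at most
\[
    2E+O\bigl(\sqrt{Ek}+k\bigr).
\]
No deterministic classifier satisfies this mistake bound with a factor below
$2$.
\end{corollary}

\begin{corollary}[Regret upper bound]
\label{cor:upper}
Suppose that the $Z_t$ are independent with $P(Z_t=1)=\theta_t\leq1/2$, and let
$N_n=\sum_{t\leq n}\theta_t$. For every policy and every $n$,
\[
    \Reg_n(\pi)\leq2N_n+O(K(f)+1).
\]
\end{corollary}

Both are proved in Appendix~\ref{app:corollaries}. The implicit constants depend
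only on $M$.

% ============================================================
\section{Matching Lower Bound and Characterization}
\label{sec:lower}
% ============================================================

Corollary~\ref{cor:upper} charges a constant for each expected flip, although
the flip probabilities are computable. We now show that this charge is
unavoidable.

\subsection{Independent noise}

\begin{theorem}[Regret is proportional to total noise]
\label{thm:rate}
Suppose that the $Z_t$ are independent with $P(Z_t=1)=\theta_t$, where
$(\theta_t)$ is a computable sequence in $[0,1/2]$. There are a fixed input
sequence $\alpha$ and constants $\gamma,C'>0$ such that
\[
    \Reg_n(\alpha)\geq\gamma N_n-C'
    \qquad\text{for every }n.
\]
If $\sum_t\theta_t=\infty$, the predictor is not consistent under $\alpha$.
\end{theorem}

\begin{corollary}[Confident errors at constant noise]
\label{cor:constant}
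Let $\theta_t=\theta\in(0,1/2]$ be computable, and let $0<\delta<1/2$. On some
fixed input sequence, the expected number of rounds $t\leq n$ at which $\Mh$
gives probability at least $1-\delta$ to the label $1-f(H_tA_t)$ is
$\Omega(n)$. For $\theta<1/2$, the classifier therefore makes $\Omega(n)$ more
mistakes than $f$ in expectation.
\end{corollary}

The proofs are in Appendix~\ref{app:rate}. The inputs are fixed in advance, so
they carry no information about the noise.

\subsection{Arbitrary computable noise}

\begin{theorem}[Characterization of consistency]
\label{thm:atomic}
In the model \eqref{eq:model}, the predictor $\Mh$ is consistent under every
policy if and only if $\mu$ is purely atomic.
\end{theorem}

The proof is in Appendix~\ref{app:atomic}. The criterion depends on neither the
labeling rule nor the universal prior.

\subsection{The construction behind the lower bounds}

A \emph{request} consists of a string and a computable nonnegative amount. Our
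constructions enumerate requests that one l.s.c.\ semimeasure can meet.

\begin{definition}[Allocation scheme]
\label{def:scheme}
Fix computable times $0=T_0<T_1<\cdots$, computable rationals
$1=L_0\leq L_1\leq\cdots\leq2$, and a rational $\kappa\in(0,1)$. A \emph{node}
$u$ of level $k$ is an input rule of length $T_k$ with a rational budget
$w(u)>0$. The root has budget $1$. Each node makes a \emph{base request} of
amount $w(u)\mu(z)$ at each of its histories $h_u(z)$.

In an \emph{allocation scheme}, every node $u$ of level $k$ runs a procedure,
computable uniformly in $u$. The procedure creates children of level $k+1$ whose
rules extend $u$. It also makes further requests, called \emph{deposits}, at
proper extensions of the histories of $u$ of length at most $2T_{k+1}$. The
following must hold.
\begin{enumerate}[label=(S\arabic*),leftmargin=3em]
\item There is at least one child, and there are finitely many. Distinct
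children share no history.
\item For each $z\in\bits^{T_k}$, take any collection of deposits of $u$ and
base requests of its children, located at pairwise incomparable extensions of
$h_u(z)$. Its total amount is at most $w(u)\mu(z)$.
\item Each child is declared \emph{ordinary} or \emph{final} when created. A
final child is the last one and has budget at most $(1-\kappa)w(u)$.
\item If $m(u)\leq L_kw(u)$, the last child $v$ satisfies
$m(v)\leq L_{k+1}w(v)$.
\end{enumerate}
\end{definition}

Let $u_0$ be the root and $u_{k+1}$ the last child of $u_k$. These rules define
a deterministic \emph{limiting policy}. Call level $k$ \emph{ordinary} if
$u_{k+1}$ is an ordinary child.

\begin{proposition}[Limiting policy]
\label{prop:scheme}
For every allocation scheme:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item there is an l.s.c.\ semimeasure $\nu$, obtained uniformly from the
scheme, whose value at the string of each request is at least the requested
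amount;
\item $m(u_k)\leq L_kw(u_k)$ for every $k$;
\item for some $\gamma_0,C_0>0$ and every $k$, at least $\gamma_0k-C_0$ of the
first $k$ levels are ordinary.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:scheme}. In our schemes, an ordinary child
passes through histories whose mass is comparable to a deposit on a chosen
outcome. By \eqref{eq:ratio} and \eqref{eq:flatten}, that outcome is then
predicted with probability bounded below, however unlikely it is. The main
difficulty is vanishing noise. An outcome of probability $\theta$ supports a
deposit of only about $\theta w(u)$. Many deposits must therefore be made along
one input path and absorbed by a single final child.

% ============================================================
\section{Conclusion}
\label{sec:conclusion}
% ============================================================

Conditioning the universal joint model on arbitrary inputs gives a classifier
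with the optimal worst-case mistake factor. As an estimator of probabilities, it
is consistent under all policies only for purely atomic noise. Under independent
noise its worst-case regret grows in proportion to the expected number of flips,
while that of the chronological predictor stays bounded.

The results have the following limitations.

\textbf{Form of the noise.}
The rule $f$ may depend on the inputs in any computable way, but the law of the
flips may not. The matching rate is proved for independent flips. For dependent
flips we prove the characterization but no rate.

\textbf{Mode of failure.}
Inconsistency means failure with positive probability. The inputs in
Theorem~\ref{thm:rate} are fixed in advance, while the policy in
Theorem~\ref{thm:atomic} may react to past labels. Both are incomputable, as
they must be by \cite{solomonoff1978}.

\textbf{Constants.}
The constants in Theorem~\ref{thm:rate} depend on the prior, the rule and the
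noise schedule. We have not determined their optimal values.

\appendix

% ============================================================
\section{Proofs}
% ============================================================

\subsection{Proof of Theorem~\ref{thm:pathwise}}
\label{app:pathwise}

Both choices of $\psi$ are nondecreasing, lower semicontinuous and exactly
computable on rationals. Both satisfy $\psi(0)=0$ and
$\int_0^1\psi(e)e^{-2}\,de=1$. Substituting $e=B/(a+B)$ gives
\begin{equation}
    \int_0^\infty\psi\Bigl(\frac{B}{a+B}\Bigr)\,da=B
    \qquad(B\geq0).
    \label{eq:integral}
\end{equation}

\paragraph{The reweighted semimeasure.}
Let $e_{i,s}$ be $e_i$ computed from $M_s$ instead of $M$, with $0/0=0$. For a
string $x$ on whose proper prefixes $f$ halts, define
\[
    \Gamma_s(x)=(1-\lambda)^{E}\prod_{i\in I}\bigl(1+\lambda\psi(e_{i,s})\bigr),
    \qquad
    \nu_\sigma(x)=\sum_{s=1}^{\sigma}\bigl(M_s(x)-M_{s-1}(x)\bigr)
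    \max_{s\leq\tau\leq\sigma}\Gamma_\tau(x).
\]
Set $\nu_\sigma(x)=0$ on all other strings. Then $\nu_\sigma$ is nondecreasing
in $\sigma$, it satisfies $\nu_\sigma(\varnothing)\leq1$, and
\begin{equation}
    \nu_\sigma(x)\geq M_\sigma(x)\Gamma_\sigma(x).
    \label{eq:boost}
\end{equation}

We check that $\nu_\sigma(x0)+\nu_\sigma(x1)\leq\nu_\sigma(x)$. We may assume
that $f$ halts on $x$ and all its prefixes. The numbers
$G_s=\max_{s\leq\tau\leq\sigma}\Gamma_\tau(x)$ are nonincreasing in $s$. Write
$G_s=\sum_{r=s}^\sigma g_r$ with $g_r\geq0$, so that
$\nu_\sigma(x)=\sum_rg_rM_r(x)$. If $f(x)=\bot$, then
$\nu_\sigma(xb)=\sum_rg_rM_r(xb)$ for both bits $b$, and the inequality follows.

Now let $f(x)=b$ and $\bar b=1-b$. Put $a_s=M_s(xb)$ and $B_s=M_s(x\bar b)$.
Then
\[
    \nu_\sigma(x\bar b)=(1-\lambda)\sum_rg_rB_r.
\]
For $s\leq\tau\leq r$ we have $B_\tau/(a_\tau+B_\tau)\leq B_r/(a_s+B_r)$. Also
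$\Gamma_\tau(x)\leq\sum_{r\geq\tau}g_r$. Hence
\[
    \max_{s\leq\tau\leq\sigma}\Gamma_\tau(xb)
    \leq\sum_{r=s}^\sigma g_r
    \Bigl(1+\lambda\psi\Bigl(\frac{B_r}{a_s+B_r}\Bigr)\Bigr).
\]
Multiply by $a_s-a_{s-1}$ and sum over $s$:
\[
    \nu_\sigma(xb)
    \leq\sum_rg_r\Bigl(a_r+\lambda\sum_{s\leq r}(a_s-a_{s-1})\,
    \psi\Bigl(\frac{B_r}{a_s+B_r}\Bigr)\Bigr)
    \leq\sum_rg_r(a_r+\lambda B_r).
\]
The last step holds because the inner sum is a lower Riemann sum for part of the
integral \eqref{eq:integral}. Adding the two bounds gives
\[
    \nu_\sigma(x0)+\nu_\sigma(x1)\leq\sum_rg_r(a_r+B_r)\leq\nu_\sigma(x).
\]

\paragraph{Applying universality.}
The limit $\nu=\lim_\sigma\nu_\sigma$ is a semimeasure. It is l.s.c.\ uniformly
in $j$, the choice of $\psi$, and a program $p$ for $f$. Since $M>0$, we have
$e_{i,\sigma}\to e_i$. Lower semicontinuity and \eqref{eq:boost} give
\[
    \nu(x)\geq M(x)(1-\lambda)^E\prod_{i\in I}\bigl(1+\lambda\psi(e_i)\bigr).
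\]
Mix all these semimeasures with weights $\frac12\,2^{-K(p)}(j+1)^{-2}$.
Universality yields $M\geq c\,2^{-K(f)}(j+1)^{-2}\nu$, with $c$ depending only
on $M$. Divide by $M(x)$ and take logarithms. \qed

\subsection{Proofs of Corollaries~\ref{cor:mistakes} and~\ref{cor:upper}}
\label{app:corollaries}

Let $\lambda=2^{-j}\leq1/4$. For $e\in[0,1]$,
\[
    \ln(1+\lambda e^2)\geq e^2\ln(1+\lambda)\geq\lambda(1-2\lambda)e^2,
    \qquad
    \ln\bigl(1+\lambda(1-\lambda)\bigr)\geq\lambda(1-2\lambda).
\]
Also $-\ln(1-\lambda)\leq\lambda/(1-\lambda)$. A mistake at $i\in I$ requires
$e_i\geq1/2>(1-\lambda)/(2-\lambda)$. Theorem~\ref{thm:pathwise} therefore
bounds either loss, summed over $I$, by
\[
    (1+7\lambda)E+O\bigl((K(f)+\ln(j+1))/\lambda\bigr).
\]
The other selected positions contribute at most $E$. Choose the largest
admissible $\lambda\leq\sqrt{k/E}$, with $\lambda=1/4$ if $E=0$. Then
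$\ln(j+1)=O(k)$, and the stated bound follows.

For optimality, let every bit contradict the given classifier. It makes $n$
mistakes in $n$ positions, while one of the two constant rules makes at most
$n/2$.

For Corollary~\ref{cor:upper}, select the label positions and predict them by
$f$. Then $e_t$ is the predicted probability of a flip, and
\[
    (e_t-\theta_t)^2
    =(1-\theta_t)e_t^2+\theta_t(1-e_t)^2-\theta_t(1-\theta_t)
    \leq(1-\theta_t)e_t^2+\theta_t^2.
\]
Thus $\Reg_n\leq\E\sum_{t\leq n}e_t^2\one\{Z_t=0\}+N_n/2$. Apply
Theorem~\ref{thm:pathwise} with $\lambda=1/4$, and use
$\ln(4/3)/\ln(5/4)<3/2$. \qed

\subsection{Proof of Proposition~\ref{prop:scheme}}
\label{app:scheme}

(i) Let $\nu(x)$ be the supremum of the total amounts of finite collections of
requests at pairwise incomparable strings having $x$ as a prefix. The requests
are computably enumerable, so $\nu$ is l.s.c. It meets every request and
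satisfies $\nu(x)\geq\nu(x0)+\nu(x1)$. It remains to show
$\nu(\varnothing)\leq1$.

Take such a collection. Let $k$ be largest such that it contains a string of
length in $(2T_k,2T_{k+1}]$. Group these strings by their prefix $h_u(z)$ of
length $2T_k$. By (S1), this prefix determines the level-$k$ node $u$. Replace
each group by the base request at $h_u(z)$. By (S2), the total does not
decrease. The strings remain incomparable, because a remaining string comparable
to $h_u(z)$ would be a prefix of a removed one. Repeating this step leads to the
base request of the root, whose amount is $1$.

(ii) This follows from $M(\varnothing)\leq1$ and (S4).

(iii) Define new budgets by $w'(u_0)=1$ and, for each child $v$ of each node
$u$,
\[
    w'(v)=w'(u)\,\frac{w(v)}{w(u)}\cdot
    \begin{cases}1/2&\text{if $v$ is ordinary},\\
    1+\kappa/2&\text{if $v$ is final}.\end{cases}
\]
By (S1) and (S2), $\sum_vw(v)\leq w(u)$. Let $\varphi\leq1-\kappa$ be the
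fraction of $w(u)$ given to a final child, with $\varphi=0$ if there is none.
Then
\[
    \sum_v\frac{w'(v)}{w'(u)}
    \leq\frac{1-\varphi}2+\varphi\Bigl(1+\frac\kappa2\Bigr)
    =\frac{1+\varphi(1+\kappa)}2\leq1.
\]
The argument of (i) therefore applies to the base requests with budgets $w'$ and
no deposits. Universality gives $m(u)\geq c'w'(u)$ for all nodes and some
$c'>0$. If $i$ of the first $k$ levels are ordinary, (ii) yields
\[
    c'\,2^{-i}(1+\kappa/2)^{k-i}\leq2.
\]
Taking logarithms proves (iii). \qed

\subsection{A scheme with fixed inputs}

From here on $f\equiv0$, except in the sufficiency part of
Theorem~\ref{thm:atomic}.

A \emph{test} has a window of rounds $[t,t']$ and a set of \emph{marked} noise
strings $x$ with $t-1\leq|x|<t'$. Each marked $x$ has a label $b_x$ with
$\mu(xb_x)>0$. Let $Q$ be the law on $\bits^{t'}$ that appends $b_x$ after a
marked $x$ and otherwise follows the conditionals of $\mu$. Round $i$ is marked
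if $Z_{<i}$ is. The test also has a rational \emph{weight} $\varepsilon>0$ with
$\varepsilon Q\leq\mu$. Note that $Q$ agrees with $\mu$ on the first $t-1$ bits.

\begin{lemma}
\label{lem:chain}
Fix computable times $0=T_0<T_1<\cdots$ and a rational $\kappa_0\in(0,1]$.
Suppose that each level $k$ has a finite list of tests with disjoint windows in
the open interval $(T_k,T_{k+1})$ and total weight in $[\kappa_0,2]$. Suppose
that the windows, weights and laws $Q$ are computable uniformly in $k$.

Then these data uniformly determine an allocation scheme whose limiting policy
is a fixed input sequence. Let $M\geq c\nu$, with $\nu$ as in
Proposition~\ref{prop:scheme}. At each ordinary level, some test of that level
satisfies
\begin{equation}
    Q\Bigl(\prod_{i\text{ marked}}\Mh(Z_i\mid H_iA_i)\geq\frac cr\Bigr)
    \geq1-\frac2r
    \qquad\text{for all }r>0.
    \label{eq:test}
\end{equation}
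\end{lemma}

\begin{proof}
Take $L_k=1$ and $\kappa=\kappa_0/8$. Consider a level-$k$ node $u$ with budget
$w$. Number the tests $1,\ldots,J$ in time order and put
$d_j=\varepsilon_jw/8$. For $j=1,\ldots,J$, the node does the following.
\begin{enumerate}[leftmargin=2em]
\item Create an ordinary child $v_j$ with budget $d_j$. Its new inputs are $1$
at round $t_j$ and at round $t_i$ for each \emph{kept} test $i<j$. They are $0$
elsewhere. For $z\in\bits^{t_j-1}$, let $g_j(z)$ be its history through the
input of round $t_j$.
\item For each $z\in\bits^{t_j'}$, deposit $d_jQ_j(z)$ at the history of $v_j$
through round $t_j'$ with labels $z$.
\item Search for a stage $s$ with $m_s(v_j)>d_j$ or $\sum_zM_s(g_j(z))>2d_j$.
When one is found, declare test $j$ \emph{kept} if the first inequality holds,
and \emph{abandoned} otherwise.
\end{enumerate}
If all $J$ searches end, create a final child. Its new inputs are $1$ exactly at
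the first rounds of the kept tests and at round $T_{k+1}$. Its budget is
\[
    w_*=w-\sum_{j\text{ kept}}d_j-2\sum_{j\text{ abandoned}}d_j
    \in[w/2,(1-\kappa)w].
\]
Conditions (S1) and (S3) hold, and no input depends on the labels.

\emph{Condition (S2).}
Fix $z\in\bits^{T_k}$. Below $h_u(z)$, the deposits of test $j$ total
$d_j\mu(z)$, and so do the base requests of $v_j$. If there is no final child,
all these requests total at most $w\mu(z)/2$.

Otherwise, each deposit of a kept test lies on a prefix of a history of the
final child. If its labels are $z'$, its amount is
$d_jQ_j(z')\leq w\mu(z')/8\leq w_*\mu(z')$. Incomparable prefixes of histories
of one rule have incomparable label strings. So any incomparable collection of
kept deposits and base requests of the final child totals at most $w_*\mu(z)$.
All other requests total $(w-w_*)\mu(z)$.

\emph{Condition (S4).}
If search $j$ never ends, the last child is $v_j$, and
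\begin{equation}
    m(v_j)\leq d_j,
    \qquad
    \sum_zM(g_j(z))\leq2d_j.
    \label{eq:stuck}
\end{equation}
Otherwise, consider the histories of $v_j$ for kept $j$, the strings $g_j(z)$
for abandoned $j$, and the histories of the final child. These strings are
pairwise incomparable. Indeed, every later string has input $0$ at the first
round of an abandoned test. A kept child has input $0$ at the round where any
later string has its last input $1$. Their $M$-masses therefore sum to at most
$m(u)\leq w$. This leaves at most $w_*$ for the final child.

\emph{Proof of \eqref{eq:test}.}
At an ordinary level, \eqref{eq:stuck} holds for some $j$, and the limiting
policy follows $v_j$. Drop the index $j$. For $z\in\bits^{t'}$ with $Q(z)>0$,
put
\[
    R(z)=\frac{M(g(z_{<t}))}{d\,Q(z)}
    \prod_{\substack{i\in[t,t']\\ i\text{ unmarked}}}\Mh(z_i\mid H_iA_i).
\]
For fixed $z_{<t}$ these products sum to at most one, since the marked labels
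are forced. Hence $\E_QR\leq2$ by \eqref{eq:stuck}. The history through round
$t'$ has $M$-mass at least $c\,d\,Q(z)$ because of the deposit. Repeated use of
\eqref{eq:ratio} gives
\[
    c\,d\,Q(z)\leq M(g(z_{<t}))\prod_{i=t}^{t'}\Mh(z_i\mid H_iA_i)
    =d\,Q(z)R(z)\prod_{i\text{ marked}}\Mh(z_i\mid H_iA_i).
\]
Markov's inequality for $R$ completes the proof.
\end{proof}

We will apply the lemma to tests that depend computably on an integer
$\ell\geq1$. Mixing the resulting semimeasures $\nu_\ell$ with weights
$1/(2\ell^2)$ shows that we may take
\begin{equation}
    c=c_\ell=c_*/\ell^2,
    \label{eq:cl}
\end{equation}
with $c_*>0$ independent of $\ell$. In particular, $c_\ell^{1/\ell}\to1$.

\subsection{Proofs of Theorem~\ref{thm:rate} and Corollary~\ref{cor:constant}}
\label{app:rate}

The lower bound is trivial if $\sum_t\theta_t<\infty$, so assume that the series
diverges. Fix $\ell\geq1$. Compute rationals $\tilde\theta_t\geq0$ with
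\[
    \theta_t-2^{-t-\ell}\leq\tilde\theta_t\leq\theta_t.
\]
Let $T_{k+1}$ be the first time at which the sum of $\tilde\theta_t$ over
$(T_k,T_{k+1}]$ reaches $\ell+2$. At least $(N_n-1)/(\ell+3)-1$ levels end by
time $n$.

Call round $t$ \emph{large} if $\tilde\theta_t>2^{-\ell}$, and \emph{small}
otherwise. To mark a round means to mark all noise strings of positive
probability that precede it, with label $1$. The resulting $Q$ is a computable
product law. Choose the tests of level $k$ as follows.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item If $(T_k,T_{k+1})$ contains at least $\ell$ large rounds, use one test.
Its window is this interval, it marks the first $\ell$ large rounds, and its
weight is $2^{-\ell^2}$.
\item Otherwise, the values $\tilde\theta_t$ of the small rounds in this
interval sum to at least $\ell+2-\frac12-\frac\ell2\geq1$. Choose small rounds
with $\tilde\theta_t>0$ whose values sum to a number in $[1,2]$. Each gives a
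test with window $[t,t]$, marked round $t$, and weight $\tilde\theta_t$.
\end{enumerate}
Lemma~\ref{lem:chain} applies with $\kappa_0=2^{-\ell^2}$. By \eqref{eq:cl}, we
can fix $\ell\geq3$ with $c_\ell/4\geq(3/4)^\ell$. Let $\alpha$ be the limiting
input sequence for this $\ell$. At an ordinary level, apply \eqref{eq:test} with
$r=4$.

In case (a), with $Q$-probability at least $1/2$, some marked round $t$ has
\begin{equation}
    \Mh(1\mid H_tA_t)\geq(c_\ell/4)^{1/\ell}\geq3/4.
    \label{eq:confident}
\end{equation}
This event has $\mu$-probability at least $2^{-\ell^2-1}$, and it implies
$D_t\geq1/4$.

In case (b), $\Mh(1\mid H_tA_t)\geq(3/4)^\ell$ with $Q$-probability at least
$1/2$. This event depends only on $Z_{<t}$, so it has the same probability under
$\mu$. Since $\theta_t\leq2^{1-\ell}$ and $\ell\geq3$, it implies
$D_t\geq2^{-\ell}$.

Thus each ordinary level contains a round with $D_t\geq2^{-\ell}$, with
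probability at least $2^{-\ell^2-1}$. Proposition~\ref{prop:scheme}(iii) now
gives $\Reg_n(\alpha)\geq\gamma N_n-C'$. By the reverse Fatou lemma, infinitely
many such rounds occur with probability at least $2^{-\ell^2-1}$. This proves
the theorem.

For the corollary, take $\ell$ so large that also $2^{1-\ell}<\theta$ and
$(c_\ell/4)^{1/\ell}\geq1-\delta$. Every round is then large, so only case (a)
occurs, and \eqref{eq:confident} gives the first claim. Each disagreement
between the classifier and $f$ costs $1-2\theta$ in expectation, which gives the
second. \qed

\subsection{A scheme with adaptive inputs}

For dependent noise, the times and sizes of small flip probabilities may vary
with the past. The next scheme keeps or abandons deposits separately for each
noise history.

\begin{lemma}
\label{lem:tree}
Let $\theta(x)=\min_b\mu(b\mid x)$ for $\mu(x)>0$. Suppose that, with positive
probability, $\theta(Z_{<t})\to0$ and $\sum_t\theta(Z_{<t})=\infty$. Then $\Mh$
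is inconsistent under some deterministic policy.
\end{lemma}

\begin{proof}
Fix a rational $\rho>0$ below the probability in the hypothesis. Put
\[
    \Lambda=4/\rho,\qquad r=16\Lambda,\qquad
    \eta_k=\frac{2^{-k}}{4\Lambda},\qquad
    L_0=1,\qquad L_{k+1}=\frac{L_k}{1-\eta_k}.
\]
Since $\sum_k\eta_k\leq1/8$, we have $L_k\leq2$.

\emph{Slots.}
Given $T_k$, find a finite set of noise strings $x$ with $|x|\geq T_k$, called
\emph{slots}, together with labels $b_x$ and rationals $\varepsilon_x$, such
that:
\begin{itemize}[leftmargin=2em]
\item $\mu(x)>0$ and $0<\varepsilon_x<\mu(b_x\mid x)<\eta_k$;
\item along every noise sequence, the weights $\varepsilon_x$ of its slots sum
to at most $2$;
\item this sum is at least $1$ with probability greater than $\rho$.
\end{itemize}
Such a set exists. Along each sequence, take the successive prefixes of length
at least $T_k$ with $0<\theta(x)<\eta_k$. Give each its less likely label and a
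weight in $(\theta(x)/2,\theta(x))$, and stop when the sum reaches $1$. Then
truncate at a sufficiently large length. The three conditions are semidecidable,
so a search finds such a set. For each slot, compute a rational
$\bar\mu(x)\in[\mu(x),2\mu(x)]$.

For a level-$k$ node $u$ with budget $w$, put
\[
    d_x=\varepsilon_xw/8,\qquad q_x=\bar\mu(x)d_x,\qquad\omega=\min_xq_x.
\]
The node will have at most $w/(4\omega)+2$ children, a bound that depends only
on $k$. The round of slot $x$ is $|x|+1$. Choose $T_{k+1}$ so that the serial
number of a child can be written in the inputs after the last slot round. Every
child does so, which ensures that distinct children share no history.

\emph{The procedure.}
Slots begin undecided and may later become \emph{kept} or \emph{abandoned}. Let
$S$ be the total budget of the ordinary children created so far, and let
\[
    a=\Lambda\sum_{x\text{ abandoned}}q_x.
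\]
An undecided slot $x$ is \emph{active} if all slots that are proper prefixes of
$x$ are decided, and the values $d_{x'}$ of the abandoned ones sum to at most
$a$. Since $a$ never decreases, an active slot stays active until it is decided.
Each noise sequence has at most one active slot.

The \emph{current rule} gives input $1$ after a noise string that is a kept or
active slot. Its other new inputs are $0$, apart from the serial number. For an
active slot $x$, let $g(x)$ be the history with labels $x$ under this rule,
including the next input $1$. This string is fixed from the time $x$ becomes
active, and no child created before that time passes through it.

The procedure assigns \emph{credits} to histories of children. Let $\cred(x)$ be
the total credit at extensions of $g(x)$. While $S+a<w/4$, repeat these steps.
\begin{enumerate}[leftmargin=2em]
\item For each active slot $x$ without a deposit, deposit $\mu(x)d_x$ at
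$g(x)b_x$.
\item Create an ordinary child $v$ with the current rule and budget $\omega$.
\item Search for a stage $s$ at which one of the following holds, and act on one
of them.
\begin{enumerate}[label=(\alph*)]
\item $m_s(v)>L_{k+1}\omega$. Give each history $h$ of $v$ the credit $M_s(h)$.
Declare kept every active slot with $\cred(x)>rq_x$.
\item Some active slot has $M_s(g(x))>\cred(x)+rq_x$. Declare one such slot
abandoned.
\end{enumerate}
\end{enumerate}
If the loop ends, create a final child with the current rule and budget
\[
    w_*=(1-\eta_k)w-S-a.
\]
Every $q_x$ is at most $\eta_kw/4$. Each pass therefore increases $S+a$ by at
least $\omega$ and at most $(1+\Lambda)\eta_kw/4\leq w/8$. Hence
$w/2\leq w_*\leq3w/4$, and (S1) and (S3) hold with $\kappa=1/4$.

\emph{Condition (S2).}
Fix $z\in\bits^{T_k}$. Suppose that the values $d_x$ of some set of slots sum to
at most $b$ along every sequence. Then their deposits below $h_u(z)$ total at
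most $b\mu(z)$. For the set of all slots we may take $b=w/4$. Since $S\leq w/2$,
this proves (S2) when there is no final child.

Suppose that there is one. Every deposit of a slot that was not abandoned lies
on a prefix of a history of the final child. Its amount is
$\mu(x)d_x\leq w_*\mu(xb_x)$. As in Lemma~\ref{lem:chain}, these deposits and the
base requests of the final child contribute at most $w_*\mu(z)$. Along any
sequence, the last abandoned slot was once active. So the values $d_x$ of the
abandoned slots on that sequence sum to at most $a+\eta_kw$. The total is at most
\[
    (w_*+S+a+\eta_kw)\mu(z)=w\mu(z).
\]

\emph{Condition (S4).}
No child created after $x$ is abandoned passes through $g(x)$, so $\cred(x)$ does
not change afterwards. Consider the strings $g(x)$ for abandoned $x$, the
credited histories that extend none of them, and the histories of the final
child. These are pairwise incomparable. Let $W$ be the total credit. Let $m_*$ be
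the flattened mass of the final child, or zero if there is none. The inequality
in (b) gives
\begin{equation}
    W+r\sum_{x\text{ abandoned}}q_x+m_*\leq m(u).
    \label{eq:account}
\end{equation}
A pass of type (a) adds more than $L_{k+1}\omega$ to $W$. A pass of type (b)
adds $rq_x\geq L_{k+1}(\omega+\Lambda q_x)$ to the second term. If
$m(u)\leq L_kw$ and there is a final child, then
\[
    m_*\leq L_kw-L_{k+1}(S+a)=L_{k+1}w_*.
\]
If a search never ends, the last child $v$ has $m(v)\leq L_{k+1}\omega$. This
proves (S4).

\emph{Predictions at an ordinary level.}
Let $u=u_k$, and suppose that its last search never ends. Each active slot then
satisfies $\cred(x)\leq rq_x$, and so
\[
    M(g(x))\leq2rq_x\leq4r\mu(x)d_x.
\]
Let $M\geq c\nu$, with $\nu$ as in Proposition~\ref{prop:scheme}. The deposit and
\eqref{eq:ratio} give
\begin{equation}
    \Mh(b_x\mid g(x))\geq\frac c{4r},
    \qquad\text{whereas}\qquad
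    \mu(b_x\mid x)<\eta_k.
    \label{eq:active}
\end{equation}
The limiting policy reaches $g(x)$ whenever $Z$ extends $x$.

It remains to bound the probability that $Z$ meets an active slot. When a slot is
declared kept, all its credit comes from children created while it was active.
Each credited history is therefore used for at most one such declaration, and
$r\sum_{x\text{ kept}}q_x\leq W$. By \eqref{eq:account} and
Proposition~\ref{prop:scheme}(ii),
\[
    \sum_{x\text{ decided}}\mu(x)d_x\leq2w/r.
\]
By Markov's inequality, the decided slots along $Z$ have total weight
$\sum\varepsilon_x\geq1$ with probability at most $16/r=\rho/4$. Likewise, the
sum of $d_x$ over the abandoned slots along $Z$ has mean at most $a/\Lambda$. It
exceeds $a$ with probability at most $1/\Lambda=\rho/4$.

Outside these two events, a sequence whose slots have total weight at least $1$
has an undecided slot, and the first such slot is active. So \eqref{eq:active}
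occurs with probability at least $\rho/2$ at each ordinary level. There are
infinitely many ordinary levels, and $\eta_k\to0$. By the reverse Fatou lemma,
$\limsup_t|D_t|\geq c/(4r)$ with probability at least $\rho/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:atomic}}
\label{app:atomic}

\paragraph{Sufficiency.}
Suppose that $\mu$ is purely atomic. Almost surely
$\prod_t\mu(Z_t\mid Z_{<t})>0$, and hence $\mu(Z_t\mid Z_{<t})\to1$. Define a
selection rule that abstains on inputs. At a label position it recovers $Z_{<t}$
from the history, searches for $b$ with $\mu(Z_{<t}b)>\mu(Z_{<t})/3$, and
predicts $f(H_tA_t)\oplus b$.

Almost surely this rule halts on every prefix of the record and errs finitely
often. Theorem~\ref{thm:pathwise} then gives $\sum_te_t^2<\infty$, so
$\Mh(Y_t\mid H_tA_t)\to1$. The true conditional probability of $Y_t$ also tends
to $1$. Hence $D_t\to0$.

\paragraph{Necessity.}
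Suppose that $\mu$ is not purely atomic, and take $f\equiv0$. By the conditional
Borel--Cantelli lemma, almost every sequence with
$\sum_t\theta(Z_{<t})<\infty$ takes the less likely label only finitely often.
Such a sequence has $\prod_t\mu(Z_t\mid Z_{<t})>0$ and is an atom. The series
therefore diverges with positive probability. If $\theta(Z_{<t})\to0$ almost
surely, Lemma~\ref{lem:tree} completes the proof.

Otherwise there are rationals $\theta_0,\rho>0$ such that, with probability
greater than $\rho$, we have $\theta(Z_{<t})>\theta_0$ infinitely often. Given
$\ell$ and $T_k$, search for a test with window $(T_k,T]$ such that:
\begin{itemize}[leftmargin=2em]
\item each marked string has $\theta(x)>\theta_0$;
\item each sequence has at most $\ell$ marked rounds;
\item the $Q$-probability of exactly $\ell$ marked rounds exceeds $\rho$.
\end{itemize}
These conditions are semidecidable. To see that they can be met, mark along each
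sequence the first $\ell$ rounds of the window with $\theta(Z_{<t})>\theta_0$.
For large $T$, there are $\ell$ marked rounds with $\mu$-probability greater than
$\rho$. If the labels $b_x$ are drawn independently from $\mu(\cdot\mid x)$, the
average of the resulting laws $Q$ is $\mu$. Some choice of labels therefore
works.

Give this test the weight $\theta_0^\ell$ and set $T_{k+1}=T+1$.
Lemma~\ref{lem:chain} applies, uniformly in $\ell$. By \eqref{eq:cl}, we can fix
$\ell$ with
\[
    (c_\ell\rho/4)^{1/\ell}\geq1-\theta_0/2.
\]
At an ordinary level, apply \eqref{eq:test} with $r=4/\rho$. With $Q$-probability
at least $\rho/2$, there are $\ell$ marked rounds and their predictions have
product at least $c_\ell\rho/4$. One of the forced labels is then predicted with
probability at least $1-\theta_0/2$, while its true probability is below
$1-\theta_0$.

This event has $\mu$-probability at least $\theta_0^\ell\rho/2$ at each of
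infinitely many levels. By the reverse Fatou lemma,
$\limsup_t|D_t|\geq\theta_0/2$ with positive probability. \qed

\end{document}
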